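# Risk, cost and the price of non-degeneracy in scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The theory of Garatti and Campi evaluates the risk of any consistent and non-degenerate decision scheme from the number of its support scenarios. We determine how good a trade-off between risk and cost such schemes can guarantee on convex problems in $d$ variables. A scheme, possibly randomized, must reach the optimal cost of the chance-constrained problem at level $\epsilon$, with fixed confidence and for every distribution under which the constraints do not accumulate. For $\gamma\le1$, small $\epsilon$, and $d$ above a constant times $\ln(1/\epsilon)$, keeping the certified risk below $(1+\gamma)\epsilon$ takes $d/(\gamma^3\epsilon^2)$ scenarios in the worst case. Without non-degeneracy, $d/(\gamma^2\epsilon)$ scenarios suffice. Both figures hold up to logarithmic factors. When $\epsilon N\to\infty$, $\ln(\epsilon N)=o(d)$ and $d\epsilon/\ln(\epsilon N)=o(N^{-1/2})$, the least certified risk that can be guaranteed with $N$ scenarios is $(1+o(1))\,d\epsilon/\ln(\epsilon N)$. The certified risk is in general an upper bound on the violation probability. For schemes in which the two coincide, such as constraint relaxation with a fixed penalty, an example with $\epsilon\le1/d^2$ shows that high confidence forces a risk of nearly $d\epsilon$ for every $N$.

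**Keywords** Scenario approach · Chance constraints · Non-degeneracy · Sample complexity · Lower bounds

**Mathematics Subject Classification** 90C15 · 90C25 · 62C20

## 1 Introduction

A designer who accepts a probability $\epsilon$ of violating an uncertain constraint would like to pay the cost

$$J(\epsilon)=\min\{c^Tx:\ x\in\mathcal X,\ V(x)\le\epsilon\},\qquad V(x)=\mathbb P\{\delta: f(x,\delta)>0\}.\tag{1}$$

Throughout, a *problem in $d$ variables* consists of a compact convex set $\mathcal X\subset\mathbb R^d$, a vector $c$, and convex functions $f(\cdot,\delta)$ on $\mathbb R^d$ that are all non-positive at some point of $\mathcal X$. The problem is *linear* if $\mathcal X$ is a polytope and each $\delta$ imposes finitely many linear inequalities. The minimum in (1) exists because $V$ is lower semicontinuous.

The distribution $\mathbb P$ is unknown, and one only has independent scenarios $\delta_1,\dots,\delta_N$ drawn from it. The basic scenario program is

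$$\min_{x\in\mathcal X}c^Tx\quad\text{subject to: } f(x,\delta_i)\le0,\quad i=1,\dots,N,\tag{2}$$

with ties broken lexicographically. To exchange risk for cost, Garatti and Campi [11] consider the relaxation

$$\min_{x\in\mathcal X}\ c^Tx+\rho\sum_{i=1}^N\max\{f(x,\delta_i),0\}.\tag{3}$$

They treat (2) and (3) as members of a wide class of decision schemes, for all of which the risk can be tightly evaluated without a test set. We ask how close the best member of this class can come to (1).

### 1.1 A class of decision schemes

Call $\mathbb P$ *regular* if $\mathbb P\{f(x,\delta)=0\}=0$ for every $x$. This is the non-accumulation Assumption 6 of [11]. To allow randomization, we give each scenario an independent mark $u$, uniform on $[0,1]$. We write $\omega=(\delta,u)$ and also use $\mathbb P$ for the law of $\omega$. All sets and maps are assumed measurable.

**Definition 1** (*scheme*) A scheme consists of a set $\mathcal Z$ of decisions, subsets $\mathcal Z_\omega\subseteq\mathcal Z$, a permutation-invariant map $M$ from finite lists of scenarios to $\mathcal Z$, and a map $z\mapsto x(z)\in\mathcal X$, with the following properties.

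(a) *Consistency.* Appending scenarios to a list with decision $z$ leaves the decision unchanged if and only if $z\in\mathcal Z_\omega$ for every appended $\omega$.

(b) *Non-degeneracy.* Say that an element of a list is *of support* if deleting it changes the decision. For every regular $\mathbb P$ and every sample size, the support elements alone almost surely give the same decision as the whole sample.

(c) *Soundness.* If $z\in\mathcal Z_\omega$, then $f(x(z),\delta)\le0$.

The scheme is *exact* if the converse of (c) also holds. □

Permutation invariance, (a) and (b) are Assumptions 3 and 4 of [11]. Property (c) ties the abstract decision to (1). Put

$$U(z)=\{\omega:z\notin\mathcal Z_\omega\},\qquad R(z)=\mathbb P(U(z)).$$

We call $R(z)$ the *certified risk*, since it is the quantity that the theory of [11] evaluates. It satisfies $R(z)\ge V(x(z))$, with equality for exact schemes. For each fixed $\rho$, program (3) defines an exact scheme [11, Sect. 6.4].

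Let $z_N$ be the decision made from $N$ scenarios, and fix $\beta\in(0,1)$.

**Definition 2** (*attainable risk*) A scheme *attains* $\alpha$ if, for every regular $\mathbb P$,

$$\mathbb P^N\{c^Tx(z_N)\le J(\epsilon)\ \text{ and }\ R(z_N)\le\alpha\}\ge1-\beta.\tag{4}$$

We denote by $\alpha^*(N,d,\epsilon)$ the infimum of the $\alpha$ such that every problem in $d$ variables has a scheme attaining $\alpha$. □

The scheme may depend on the problem and on $N,\epsilon,\alpha,\beta$. Its running time is unrestricted.

### 1.2 Previous results and the question of this paper

Let $s_N$ be the number of support elements, or *complexity*. Theorem 2 of [11] gives explicit functions $\underline\epsilon,\overline\epsilon$ such that, with any prescribed confidence,

$$\underline\epsilon(s_N)\le R(z_N)\le\overline\epsilon(s_N).\tag{5}$$

The accuracy of such statements is now well understood. They were extended to compression schemes in [8], and Paccagnan and Tirlea [16] proved that the one-sided bound of [8] is tight. A logarithmic factor was removed from the upper margin in [12]. Calafiore [4] found the exact worst-case probability of an erroneous upper certificate for rules of LP type.

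These works concern how well $R(z_N)$ can be measured. We study how small it can be at a given cost. To our knowledge, no lower bound on this trade-off was available for the class in Definition 1.

The obstruction is that a non-degenerate scheme learns about $\mathbb P$ only on $U(z_N)$, all of which counts as risk. It must therefore pay for examining the alternatives that it rejects. We express this as a comparison inequality and construct linear problems with many alternatives to examine. Two simple schemes then show that the resulting bounds are essentially optimal in the regimes specified below.

### 1.3 Structure of the paper

Section 2 gives a benchmark from outside the class. Section 3 states the main results, and Sect. 4 presents an example for exact schemes. Section 5 contains the proofs, and Sect. 6 concludes.

## 2 Comparison with other methods

A direct approach to (1) is to minimize the cost while violating at most a preset number of sampled constraints [7,13]. The next statement is known in substance from [7]. We include a proof because we also need it for a subsample.

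**Proposition 1** *There is $A_0=A_0(\beta)$ with the following property. Let $0<\epsilon\le1/e$ and $\gamma,\pi\in(0,1]$. Call a scenario a pilot if its mark is at most $\pi$, and suppose that*

$$n:=\pi N\ge A_0\,\frac{d\ln(1/(\gamma\epsilon))}{\gamma^2\epsilon}.$$

*Let $\hat x$ minimize the cost, with lexicographic tie-break, among the points of $\mathcal X$ that violate at most $D=n\epsilon+\sqrt{2n\epsilon/\beta}$ pilot constraints. For every regular $\mathbb P$, with probability at least $1-\beta$, we have $c^T\hat x\le J(\epsilon)$ and $V(\hat x)\le(1+\gamma)\epsilon$.*

Take $\pi=1$, and let the decision be $\hat x$ together with the number of constraints it violates. Appending satisfied constraints changes nothing. Appending a violated one either moves $\hat x$ or raises the count. This rule thus meets every requirement of an exact scheme except (b). The gap between Proposition 1 and the results below is due to non-degeneracy alone.

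Particular methods are known to be conservative. Examples are convex approximations of chance constraints [15] and convex surrogate losses in classification [1]. The removal procedure of [17] discards $d$ constraints per round. Our lower bounds do not assume that $M$ solves a convex program, or any optimization problem.

Several tools are borrowed. Identity (7) below is the counting argument of [11, Sect. 6.1], and related likelihood formulas are known for stopping sets of Poisson processes [18]. Hiding one good alternative among many is standard in best-arm identification [14], and cube roots are familiar when information must be paid for [9]. Our polytope uses the neighborliness of the moment curve [10]. Nemirovski and Shapiro [15] solve independent batches to bound $J(\epsilon)$ from below, and random sampling gives a ratio of the form dimension over logarithm for linear equations in [2].

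## 3 Main results and their practical meaning

**Theorem 1** *There is $A=A(\beta)$ such that the following holds for $0<\epsilon\le1/e$, $\gamma>0$ and $L=\ln(1/\epsilon)$.*

*(i) Suppose that $d\ge A(1+\gamma)L$ and $A(1+\gamma)\epsilon L\le1$. There is a linear problem in $d$ variables on which no scheme attains $(1+\gamma)\epsilon$ when*

$$N\le\frac{d}{A\,\gamma^3\epsilon^2L}.$$

*(ii) Suppose that $\gamma\le1$. Every problem in $d$ variables has a scheme attaining $(1+\gamma)\epsilon$ when*

$$N\ge A\,\frac{d\ln(1/(\gamma\epsilon))}{\gamma^3\epsilon^2}.$$

*Proof* See Sect. 5.4. □

Up to logarithms, non-degeneracy therefore multiplies the sample size of Proposition 1 by $1/(\gamma\epsilon)$. Even a certified risk of $2\epsilon$ requires about $d/\epsilon^2$ scenarios instead of $d/\epsilon$. If $d$ and $\epsilon$ are fixed and satisfy the hypotheses of (i) with $\gamma=1$, then $\alpha^*-\epsilon$ lies between constant multiples of $N^{-1/3}$ and $(\ln N/N)^{1/3}$ for large $N$.

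With fewer scenarios the loss becomes an unbounded factor. In the following regime we determine it with its leading constant.

**Theorem 2** *Fix $\beta$. Along any sequence of triples $(N,d,\epsilon)$ with*

$$\epsilon N\to\infty,\qquad\frac{\ln(\epsilon N)}d\to0,\qquad\frac{d\epsilon\sqrt N}{\ln(\epsilon N)}\to0,\tag{6}$$

*we have*

$$\alpha^*(N,d,\epsilon)=(1+o(1))\,\frac{d\epsilon}{\ln(\epsilon N)}.$$

*The lower bound holds already for linear problems.*

*Proof* See Sect. 5.5. □

For instance, if $N=d^8$ and $\epsilon=d^{-6}$, then $\alpha^*\sim d\epsilon/(2\ln d)$. With the same data, the rule of Proposition 1 has risk $(1+o(1))\epsilon$.

### 3.1 Sharper certificates cannot remove the loss

Suppose a certificate bounds $R(z_N)$ from above with confidence $1-\beta'$. Suppose also that, with probability $1-\beta''$, it reports at most $\alpha$ while the cost is at most $J(\epsilon)$. Then (4) holds with $\beta=\beta'+\beta''$. The lower bounds thus apply to the number reported by (5), and by any refinement of (5).

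They also survive tuning over a fixed number $B$ of schemes, such as the 22 values of $\rho$ in [11, Example 1]. If the selected decision satisfies (4), one of the schemes succeeds with probability at least $(1-\beta)/B$ on average over our hard distributions. Proposition 2 below needs only this. The constant $A$ then depends on $B$, and the leading constant in Theorem 2 is unchanged.

For schemes that are not exact, the lower bounds concern $R(z_N)$ and not $V(x(z_N))$. They do not restrict certificates obtained by other means, such as a test set.

## 4 An example

For exact schemes the loss does not vanish as $N\to\infty$. Consider the following variant of the orthant problem of [11, Sect. 4]. Minimize $\sum_jx_j$ over $\mathcal X=[-d,1]^d$, where a scenario $\delta=(j,t)$, with $t\in[-d,1]$, imposes $x_j\ge t$.

**Theorem 3** *Let $d\ge2$, $0<\epsilon\le1/d^2$ and $\beta<1/2$. For every $N$, an exact scheme attains $\alpha$ on this problem only if $\alpha\ge(1-2\beta)d\epsilon$.*

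*Proof* See Sect. 5.6. □

A large saving may lie just behind the top $\epsilon$ of probability in any one coordinate. An exact scheme can find it only by violating those constraints, and it must do so in nearly every coordinate. With $d=20$ and $\beta=0.01$, guaranteeing the cost available at risk $0.1\%$ forces one to accept a risk level of at least $1.96\%$. This applies to (3) for every choice of $\rho$ as a function of $N$.

## 5 Proofs

### 5.1 A comparison inequality

Fix a scheme and a regular $\mathbb P$. Call a list *irreducible* if all its elements are of support, and let $\mathcal I_k$ be the set of irreducible lists of length $k$. Functions of a decision are applied to a list through $M$.

By (a), if a sublist reproduces the decision, then so does every larger sublist. Such a sublist must therefore contain all support elements. By (b), the sublists that reproduce the decision are almost surely exactly those containing the support list $S$. Hence $S$ is almost surely the only irreducible sublist $s$ for which no omitted scenario lies in $U(s)$. Summing over the possible index sets gives, for symmetric $F\ge0$,

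$$\mathbb E\,F(S)=\sum_{k=0}^N\binom Nk\int_{\mathcal I_k}F(s)\,(1-R(s))^{N-k}\,d\mathbb P^k(s).\tag{7}$$

The description of $S$ holds almost surely for all sublists of a sample at once. It also holds under every law absolutely continuous with respect to $\mathbb P$, and so does (7), with $R$ computed under that law.

**Lemma 1** *Let $0\le\varphi\le1$, $v(z)=\int_{U(z)}\varphi\,d\mathbb P$ and $\Phi=\sum_{\omega\in S}\varphi(\omega)$. For every integer $\nu\ge1$,*

$$\mathbb E\big[\Phi\,(1-R(z_N))\,(1-v(z_N))^{\nu-1}\big]\le N/\nu.$$

*Proof* Draw $\nu$ extra scenarios, keep each with probability $\varphi(\omega)$, and append those kept to the sample. The probability that the support of the enlarged list consists of $k-1$ original scenarios and one extra scenario is

$$\nu\binom N{k-1}\int_{\mathcal I_k}\varphi(s_k)(1-R(s))^{N-k+1}(1-v(s))^{\nu-1}\,d\mathbb P^k(s).$$

These probabilities, for $1\le k\le N$, sum to at most one. Use $\binom N{k-1}\ge\frac kN\binom Nk$, replace $k\varphi(s_k)$ by $\sum_i\varphi(s_i)$ by symmetry, and apply (7). □

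**Lemma 2** *Let $|g|\le1$, $\int g\,d\mathbb P=0$ and $\mathbb Q=(1+g)\mathbb P$. Let $1/\eta$ be a positive integer, and let $G$ be a set of decisions on which $R(z)\le1/2$ and $N\int_{U(z)}g^2d\mathbb P\le\eta$. Then*

$$\sqrt{\mathbb Q^N\{z_N\in G\}}\ \ge\ \mathbb P^N\{z_N\in G\}-8\eta.$$

*Proof* Take $\varphi=g^2$ and $\nu=N/\eta$ in Lemma 1. On $G$ we have $v\le1/\nu$, so $(1-v)^{\nu-1}\ge1/e$. Therefore

$$\mathbb E[\Phi\,\mathbf 1_G]\le2e\eta\le6\eta.$$

Put $y(z)=\int_{U(z)}g\,d\mathbb P$. By (7), the probabilities of $G$ under $(1\pm g)\mathbb P$ are

$$\sum_k\binom Nk\int_{\mathcal I_k}\mathbf 1_G\prod_{i=1}^k(1\pm g(s_i))\,(1-R\mp y)^{N-k}\,d\mathbb P^k.$$

On $G$ we have $|y|\le R\le1-R$ and $y^2\le Rv\le2v(1-R)^2$. The geometric mean of the two integrands is thus

$$\mathbf 1_G(1-R)^{N-k}\Big[\prod_i(1-g(s_i)^2)\Big(1-\frac{y^2}{(1-R)^2}\Big)^{N-k}\Big]^{1/2}\ge\mathbf 1_G(1-R)^{N-k}(1-\Phi-2\eta).$$

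Here we used $\sqrt{\prod(1-t_i)}\ge1-\sum t_i$ for $t_i\in[0,1]$. By Cauchy–Schwarz and (7), the geometric mean of the two probabilities is at least $\mathbb P^N\{z_N\in G\}-8\eta$. The probability under $(1-g)\mathbb P$ is at most one. □

### 5.2 A polytope with many alternatives

In a convex problem a scheme might avoid choosing among alternatives by mixing them. The next construction makes mixing expensive.

**Lemma 3** *Let $n,w,\mu,k,K$ be positive integers with $w\le n$ and*

$$w>\ln\frac Kk+\frac nk\ln\big(e(\mu+1)\big)+\ln\big(e^2(\mu+1)\sqrt w\big).\tag{8}$$

*Put $T=(\mu+1)w$ and $C=n\mu/T$. There are a polytope $\mathcal P=\operatorname{conv}\{p^1,\dots,p^K\}\subset\mathbb R^{n+2k}$, affine functions $f_{j,t}$ for $j\le n$, $t\le T$, and maxima of finitely many affine functions $f_i$ for $i\le K$, such that:*

*(i) at $p^i$, exactly $T$ of the $f_{j,t}$ are positive, and $f_{i'}\le0$ for all $i'\ne i$;*

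*(ii) at every point of $\mathcal P$, at least $T$ of the $f_{j,t}$ are $\ge2$; moreover, either at least $CT$ of them are $\ge2$, or some $f_i$ is $\ge2$.*

*Proof* Draw $y^1,\dots,y^K$ independently and uniformly from the vectors in $\mathbb Z_{\ge0}^n$ that have $w$ non-zero entries and sum $T$. There are $\binom nw\binom{T-1}{w-1}$ such vectors.

Fix $y\in\mathbb Z^n_{\ge0}$ with sum at most $n\mu$. The number of these vectors lying entrywise below $y$ is at most the $w$-th elementary symmetric polynomial of $y$. By Maclaurin's inequality, this is at most $\binom nw\mu^w$. Also,

$$\binom{T-1}{w-1}=\frac1{\mu+1}\binom Tw\ge\frac{(\mu w)^w}{(\mu+1)\,w!},\qquad w!\le e\sqrt w\,(w/e)^w.$$

Hence $y^i\le y$ with probability at most $\psi=e(\mu+1)\sqrt w\,e^{-w}$.

There are $\binom{n\mu+n}n\le(e(\mu+1))^n$ choices of $y$. The probability that one of them dominates $k$ of the $y^i$ is at most $(e(\mu+1))^n(eK\psi/k)^k$, which is less than one by (8). We can therefore fix the $y^i$ so that the entrywise maximum of any $k$ of them has sum greater than $n\mu=CT$.

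Let $\kappa=1/(2K^{2k+2})$ and $\Lambda=3/\kappa$. Define

$$p^i=(\Lambda^{y^i_1},\dots,\Lambda^{y^i_n},\,i,i^2,\dots,i^{2k}),\qquad f_{j,t}(p)=p_j-\Lambda^{t-1}.$$

For $i\in H\subseteq\{1,\dots,K\}$ with $|H|\le k$, the polynomial

$$\chi_{i,H}(t)=\big(1-(t-i)^2\big)\prod_{i'\in H\setminus\{i\}}(t-i')^2$$

has degree at most $2k$. So there is an affine function $\ell_{i,H}$ with $\ell_{i,H}(p^{i'})=\chi_{i,H}(i')$ for all $i'$. Set $f_i=4K\max_H\ell_{i,H}$.

Claim (i) holds because $f_{j,t}(p^i)>0$ exactly when $t\le y^i_j$, and $\chi_{i,H}\le0$ at all integers other than $i$.

For (ii), write $p=\sum_i\lambda_ip^i$ as a convex combination, and let $H=\{i:\lambda_i\ge\kappa\}$. This set contains an index $i^*$ with $\lambda_{i^*}\ge1/K$. If $i\in H$ and $t\le y^i_j$, then $p_j\ge\kappa\Lambda^t=3\Lambda^{t-1}$, so $f_{j,t}(p)\ge2$. This gives at least $T$ such functions, and at least $CT$ if $|H|\ge k$.

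Suppose $|H|<k$. The polynomial $\chi_{i^*,H}$ is at least $1$ at $i^*$, vanishes on the rest of $H$, and is at least $-K^{2k}$ on $\{1,\dots,K\}$. Thus

$$\ell_{i^*,H}(p)\ge\frac1K-\kappa K^{2k+1}=\frac1{2K},$$

and $f_{i^*}(p)\ge2$. □

### 5.3 The hard problems

Take $m$ copies of $\mathcal P$, called blocks. Let $x=(x^{(1)},\dots,x^{(m)},h)\in\mathcal P^m\times[0,\bar h]$, with cost $h$. A scenario consists of a *type* and a number $\tau\in[0,1]$. The function $f(x,\delta)$ is

$$\begin{cases}f_{j,t}(x^{(l)})-h-\tau&\text{for the level type }(l,j,t),\\ f_i(x^{(l)})-h-\tau&\text{for the private type }(l,i),\\ -h-\tau&\text{for the neutral type.}\end{cases}$$

Choose $\bar h$ so large that all constraints hold at $h=\bar h$. This is a linear problem in $m(n+2k)+1$ variables. Further variables can be added and fixed at zero.

Let $a,b>0$ and $\theta\in(0,1]$ satisfy

$$m\big(b+(1-\theta)a\big)=\epsilon,\qquad a+b\le Cb,\qquad mnb\le\tfrac14,\qquad mKa\le\tfrac14.\tag{9}$$

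For $\mathbf i=(i_1,\dots,i_m)\in\{1,\dots,K\}^m$, define $\mathbb P_{\mathbf i}$ as follows. Each level type has probability $b/T$. The private type $(l,i)$ has probability $a$ if $i\ne i_l$, and $(1-\theta)a$ if $i=i_l$. The neutral type has the remaining probability, which is at least $1/2$. The number $\tau$ is uniform and independent of the type, so $\mathbb P_{\mathbf i}$ is regular.

By Lemma 3(i), the point $(p^{i_1},\dots,p^{i_m},0)$ has violation probability at most $\epsilon$. Hence $J(\epsilon)=0$.

**Proposition 2** *Let $\sigma\in(0,1]$, $K\ge66/\sigma^2$, $\alpha\le1/2$ and $\alpha<\epsilon+\theta a(\lfloor m/2\rfloor+1)$. Call a decision successful if $h\le1$ and $R(z)\le\alpha$. If a scheme succeeds under $\mathbb P_{\mathbf i}$ with probability at least $\sigma$ on average over $\mathbf i$, then*

$$N\theta^2(\alpha-\epsilon)\ge\frac{\sigma^3mK}{20000}.\tag{10}$$

*Proof* Let the *label* of block $l$ be the least $i$ with $f_i(x^{(l)})\ge2$, or zero if there is none. It is a function of the decision alone. Call the block *right* if its label is $i_l$, and *wrong* otherwise.

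*Step 1: accounting for the risk.* When $h\le1$, a type whose function $f_{j,t}$ or $f_i$ is at least $2$ is violated for almost every $\tau$. By (c), its whole probability counts in $R(z)$.

By Lemma 3(ii), the level types and the type $(l,i_l)$ of a right block contribute at least $b+(1-\theta)a=\epsilon/m$. A wrong block contributes at least $\min\{Cb,a+b\}=\epsilon/m+\theta a$.

Let $W$ be the probability of the part of $U(z)$ that lies in the neutral type, or in a type $(l,i)$ with $l$ right and $i\ne i_l$. Then

$$R(z)\ge\epsilon+\theta a\cdot\#\{\text{wrong blocks}\}+W.$$

For a successful decision, at least half of the blocks are therefore right, and $W\le\alpha-\epsilon$.

*Step 2: a random perturbation.* Put $q=\lceil65/\sigma^2\rceil\le K$ and $1/\eta=\lceil64/\sigma\rceil$. Draw $\mathbf i$ and $l$ uniformly. Then draw $I$ uniformly among the $q$-element subsets of $\{1,\dots,K\}$ containing $i_l$.

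Let $g=-\theta$ on the types $(l,i)$ with $i\in I\setminus\{i_l\}$. On the neutral type, let $g$ be the constant $g_0$ that makes $\int g\,d\mathbb P_{\mathbf i}=0$. Elsewhere let $g=0$. Since $g_0\le2q\theta a$ and $qa\le1/4$, we have $|g|\le1$ and

$$g_0^2\le\theta^2qa\le\frac{\theta^2q}{mK}.$$

Given $\mathbf i$, each private type receives the value $-\theta$ with probability at most $q/(mK)$. Thus, for fixed $\mathbf i$ and a fixed successful $z$,

$$\mathbb E_{l,I}\Big[\mathbf 1\{l\text{ is right}\}\,N\!\int_{U(z)}g^2d\mathbb P_{\mathbf i}\Big]\le\frac{qN\theta^2(\alpha-\epsilon)}{mK}.$$

Suppose (10) fails. Since $4q/\eta\le4\cdot66\cdot65/\sigma^3<20000/\sigma^3$, the right-hand side is at most $\eta/4$.

Let $G=G(\mathbf i,l,I)$ be the set of decisions for which block $l$ is right, $R(z)\le1/2$, and $N\int_{U(z)}g^2d\mathbb P_{\mathbf i}\le\eta$. By Markov's inequality, a successful decision belongs to $G$ with probability at least $1/2-1/4$ over $(l,I)$. So $\mathbb P_{\mathbf i}^N\{z_N\in G\}$ has average at least $\sigma/4$. For $\mathbb Q=(1+g)\mathbb P_{\mathbf i}$, Lemma 2 gives

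$$\mathbb E_{\mathbf i,l,I}\sqrt{\mathbb Q^N\{\text{block }l\text{ has label }i_l\}}\ \ge\ \frac\sigma4-8\eta\ \ge\ \frac\sigma8.\tag{11}$$

*Step 3: symmetry.* Condition on $l$, on $I$, and on the entries of $\mathbf i$ other than $i_l$. Then $i_l$ is uniform on $I$. The law $\mathbb Q$ does not depend on $i_l$, because it gives probability $(1-\theta)a$ to every type $(l,i)$ with $i\in I$. The probability in (11) therefore has average at most $1/q$. By Jensen's inequality, the left-hand side of (11) is at most $q^{-1/2}<\sigma/8$, a contradiction. □

### 5.4 Proofs of Proposition 1 and Theorem 1

We use two standard facts.

**(F1)** For regular $\mathbb P$, program (2) almost surely has the same solution as the program restricted to its support constraints, and these number at most $d$.

The bound $d$ is from [5]. For the rest, regularity and independence show that a constraint is almost surely not active at the solution computed without it. Constraints that are not of support are therefore inactive, and by convexity they can be deleted together.

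**(F2)** For $y,\lambda>0$, a binomial variable with mean at least $y+\sqrt{2y\lambda}+2\lambda$ is at most $y$ with probability at most $e^{-\lambda}$. This is the lower-tail Chernoff bound.

*Proof of Proposition 1.* Let $x^\circ$ solve (1). The number of pilot constraints that it violates has mean and variance at most $n\epsilon$. By Chebyshev's inequality this number is at most $D$ with probability at least $1-\beta/2$, and then $c^T\hat x\le J(\epsilon)$.

Put $\lambda=d\ln(en/d)+\ln(2/\beta)$ and $\alpha=(d+D+\sqrt{2D\lambda}+2\lambda)/n$. We show that $V(\hat x)>\alpha$ has probability at most $\beta/2$, and may assume $\alpha<1$.

The point $\hat x$ solves (2) for the pilot constraints that it satisfies. By (F1), applied to all sublists, it solves (2) for some $k\le d$ of them. Condition on $k$ given scenarios whose solution has violation probability above $\alpha$. The number of other scenarios that are pilots and are violated by this solution is binomial, with mean at least $(N-k)\pi\alpha\ge n\alpha-d$. By (F2),

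$$\mathbb P^N\{V(\hat x)>\alpha\}\le\sum_{k\le d}\binom Nk\pi^ke^{-\lambda}\le(en/d)^de^{-\lambda}=\beta/2.$$

Finally, $\alpha=\epsilon+O(\sqrt{\epsilon\lambda/n}+\lambda/n)$, with a constant depending only on $\beta$. This is at most $(1+\gamma)\epsilon$ if $A_0$ is large enough. □

*Proof of Theorem 1(ii).* Apply Proposition 1 with $\pi=\gamma\epsilon/2$ and with $\gamma/2$ in place of $\gamma$. Let the decision consist of the multiset of pilots and the number of all scenarios violated by $\hat x$, and put $x(z)=\hat x$. Let $z\in\mathcal Z_\omega$ mean that $\omega$ is not a pilot and is satisfied by $\hat x$.

Appending scenarios changes the decision exactly when one of them is a pilot or is violated, so (a) holds. The support elements are the pilots and the violated scenarios, and they reproduce the decision, so (b) holds. Property (c) is immediate. On the event of Proposition 1,

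$$R(z_N)\le\pi+V(\hat x)\le(1+\gamma)\epsilon.\qquad\square$$

*Proof of Theorem 1(i).* In Lemma 3 choose

$$\mu=1,\qquad w=\lceil L\rceil+3,\qquad n=k=\lceil4+8\gamma\rceil w,\qquad K=\Big\lfloor\frac1{2(1+4\gamma)\epsilon}\Big\rfloor.$$

The right-hand side of (8) equals $\ln K+3+\ln(4\sqrt w/n)$, which is less than $w$. Also $C\ge2+4\gamma$ and $n\le40(1+\gamma)L$. In Sect. 5.3 choose

$$m=\Big\lfloor\frac{d-1}{3n}\Big\rfloor,\qquad b=\frac\epsilon{2m},\qquad a=(1+4\gamma)b,\qquad\theta=\frac{4\gamma}{1+4\gamma}.$$

Let $\sigma=1-\beta$ and $\alpha=(1+\gamma)\epsilon$. For large $A$, the hypotheses give $m\ge1$, $K\ge66/\sigma^2$, $\alpha\le1/2$ and $mnb=n\epsilon/2\le1/4$. The other conditions in (9) hold by construction. Since $\theta am/2=\gamma\epsilon$, Proposition 2 applies to any scheme attaining $\alpha$.

For an absolute constant $c_1>0$ we have

$$m\ge\frac{c_1d}{(1+\gamma)L},\qquad K\ge\frac{c_1}{(1+\gamma)\epsilon},\qquad\theta\le\frac{4\gamma}{1+\gamma}.$$

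Substitution in (10) gives $N\ge c_2\sigma^3d/(\gamma^3\epsilon^2L)$, with $c_2>0$ absolute. Take $A>1/(c_2\sigma^3)$. □

### 5.5 Proof of Theorem 2

Write $r=\epsilon N$.

*Lower bound.* Fix an integer $\mu\ge3$ and put $\sigma=1-\beta$. Choose

$$k=\lfloor d/\mu\rfloor,\qquad n=d-1-2k,\qquad w=\lceil(1+1/\mu)\ln r\rceil.$$

Then

$$C=\frac{n\mu}{(\mu+1)w}\sim\frac{1-2/\mu}{(1+1/\mu)^2}\cdot\frac d{\ln r}\to\infty.$$

Let $K=\lceil20000\,Cr/\sigma^3\rceil$. Since $K/k=O(r)$ and $n/k=O(1)$, the right-hand side of (8) is at most $(1+o(1))\ln r$. So (8) and $w\le n$ eventually hold.

Take $m=1$, $\theta=1$, $b=\epsilon$ and $a=(C-1)\epsilon$. By (6), we have $Ka=O(C^2\epsilon^2N)\to0$ and $nb\le d\epsilon=o(\ln N/\sqrt N)\to0$. Thus (9), $K\ge66/\sigma^2$ and $C\epsilon\le1/2$ eventually hold.

For $\alpha<C\epsilon=\epsilon+a$ we have $N(\alpha-\epsilon)<Cr\le\sigma^3K/20000$. By Proposition 2, no scheme attains $\alpha$. Hence $\alpha^*\ge C\epsilon$ eventually. Since $\mu$ is arbitrary, the lower bound follows.

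*Upper bound.* Put

$$\zeta=\ln r-2\ln\ln r,\qquad\pi=\zeta/r,\qquad B=\lceil4e^\zeta/\beta\rceil,$$

so that $B\pi\to0$. For $j\le B$, let batch $j$ consist of the scenarios with mark in $[(j-1)\pi,j\pi)$, and let $x^j$ solve (2) for this batch. Let $x$ be the $x^j$ of least cost, with ties broken by index.

The decision consists of $x^1,\dots,x^B$ and the number of all scenarios violated by $x$, and $x(z)=x$. Let $z\in\mathcal Z_\omega$ mean that $x$ satisfies $\omega$ and that, if $\omega$ is in batch $j$, so does $x^j$.

Property (c) is immediate. Appending scenarios with $z\in\mathcal Z_\omega$ changes nothing. If some appended scenario has $z\notin\mathcal Z_\omega$, then either some $x^j$ moves or the count rises. This proves (a). The support elements include the support constraints of each batch and all scenarios violated by $x$. By (F1) they reproduce every $x^j$ and the count, which proves (b).

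Let $x^\circ$ solve (1), and let $Y$ be the number of batches whose constraints it all satisfies. A given batch has this property with probability

$$(1-\pi V(x^\circ))^N\ge(1-\zeta/N)^N\ge e^{-\zeta}/2$$

eventually, because $\zeta^2/N\to0$. These events are pairwise non-positively correlated, since $1-2t\le(1-t)^2$. Thus $\operatorname{Var}Y\le\mathbb EY$, and $Y=0$ has probability at most $1/\mathbb EY\le\beta/2$. If $Y\ge1$, then $c^Tx\le J(\epsilon)$.

Now regard $x^j$ as the solution of a program with $N$ scenarios, in which scenarios outside batch $j$ impose no constraint. Its violation probability in that program is $\pi V(x^j)$. For a non-degenerate convex scenario program in $d\le N$ variables, the violation probability exceeds $t$ with probability at most $\Pr\{\mathrm{Bin}(N,t)\le d-1\}$; see [6] and [3, Corollary 4.6].

Take $\lambda=\ln(2B/\beta)=o(d)$ and $t=(d+\sqrt{2d\lambda}+2\lambda)/N$. By (F2), with probability at least $1-\beta/2$ we have $\pi V(x^j)\le t$ for every $j$. On this event,

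$$R(z_N)\le V(x)+\sum_{j\le B}\pi V(x^j)\le(1+B\pi)\frac t\pi=(1+o(1))\frac{d\epsilon}{\ln r}.\qquad\square$$

### 5.6 Proof of Theorem 3

Under $\mathbb P$, let $j$ be uniform on $\{1,\dots,d\}$ and let $t$ be independent and uniform on $[0,1]$. Put $t_0=1-d\epsilon>0$ and $D_j=\{(j,t):0\le t<t_0\}$. Obtain $\mathbb P_j$ from $\mathbb P$ by replacing $t$ with $t-d$ on $D_j$. All these laws are regular.

Under $\mathbb P_j$, the point with $x_j=t_0-d$ and all other coordinates equal to $1$ has violation probability $\epsilon$ and negative cost. Let

$$G_j=\{z:\ x(z)\ge0\text{ entrywise},\ x_j(z)\ge t_0\}.$$

Decisions in $G_j$ have non-negative cost, so (4) gives $\mathbb P_j^N\{z_N\in G_j\}\le\beta$.

For $z\in G_j$, exactness implies that $U(z)$ meets neither $D_j$ nor its translate. In particular, $R(z)<1$, and $R(z)$ is the same under $\mathbb P$ and $\mathbb P_j$.

Apply Lemma 1 under $\mathbb P$ with $\varphi=\mathbf 1_{D_j}$. Since $v=0$ on $G_j$, letting $\nu\to\infty$ shows that, almost surely on $\{z_N\in G_j\}$, no support element lies in $D_j$. In formula (7) for the probability of $G_j$, we may therefore integrate only over lists avoiding $D_j$ and its translate. On these lists $\mathbb P^k$ and $\mathbb P_j^k$ agree. Hence

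$$\mathbb P^N\{z_N\in G_j\}\le\mathbb P_j^N\{z_N\in G_j\}\le\beta.$$

We may assume $\alpha<d\epsilon\le1/d$. Under $\mathbb P$, the event $R(z_N)\le\alpha$ has probability at least $1-\beta$. On this event all coordinates are positive, and at most $\alpha/\epsilon$ of them are below $t_0$. So $z_N$ belongs to at least $d-\alpha/\epsilon$ of the sets $G_j$. Summing over $j$ gives

$$d\beta\ge(1-\beta)(d-\alpha/\epsilon),$$

which implies $\alpha\ge(1-2\beta)d\epsilon$. □

## 6 Conclusions

Non-degeneracy lets the complexity measure the risk from both sides, but it also limits how small that risk can be at a given cost. In the ranges of Theorems 1 and 2, no scheme does substantially better in the worst case than designing on a small pilot sample or choosing the cheapest of many batch solutions.

Two gaps remain. The bounds in Theorem 1 differ by logarithmic factors, and for large $\gamma$ outside regime (6) we have no matching upper bound. The hard problems of Sect. 5.3 are also badly conditioned, so it would be useful to know which geometric assumptions reduce the loss.
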